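# How Much Can the Multivariate Square-Root Lasso Overestimate the Rank?

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a nuclear norm penalty, the multivariate square-root lasso estimates a low-rank coefficient matrix using a tuning parameter that does not depend on the error covariance. Molstad (2022) asked when it also recovers the rank. We give a sharp worst-case answer in terms of strict upper bounds $\kappa_X$ and $\kappa_\Sigma$ on the condition numbers of the design Gram matrix and the error covariance. Suppose that the errors are normal, the numbers of predictors and responses are $o(n)$, and the tuning parameter vanishes more slowly than the noise level. Then the largest asymptotic rank returned for a coefficient matrix of rank $r$ is exactly
$$r\left\lceil \frac{2}{\pi^2}\,\mu(\kappa_X^{-1/2})\,\mu(\kappa_\Sigma^{-1/4})\right\rceil ,$$
where $\mu$ is the Grötzsch modulus. This equals $r$ if and only if $(\kappa_X^{1/2}-1)(\kappa_\Sigma^{1/4}-1)\le 2$. Beyond this threshold, we construct fixed models in which no tuning rule consistently estimates both the matrix and its rank. When the tuning parameter need only vanish and exceed $c>1$ times the pivotal level, we again find the exact threshold. The worst-case factor is then asymptotic to $\log\kappa_X\log\kappa_\Sigma/[4\pi\{\pi-\arcsin(1/c)\}]$ as both condition numbers grow.

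**Keywords:** pivotal estimation, reduced rank regression, rank consistency, nuclear norm, elliptic functions

## 1. Introduction

Reduced rank regression describes the dependence of $q$ responses on $p$ predictors through a few linear combinations. We consider the model
$$Y=X\beta_*+\mathcal E, \tag{1}$$
where $X\in\mathbb R^{n\times p}$ is nonrandom and nonzero, $\beta_*\in\mathbb R^{p\times q}$ has rank $r\ge1$, and the rows of $\mathcal E$ have unknown covariance $\Sigma_*$. The rank is often itself of interest, since it counts the factors linking predictors to responses.

The multivariate square-root lasso (van de Geer and Stucky, 2016) measures fit by the nuclear norm of the residual matrix. Molstad (2022) studied several versions, including
$$\hat\beta_\lambda\in\arg\min_{\beta\in\mathbb R^{p\times q}}\left\{\frac1{\sqrt n}\|Y-X\beta\|_*+\lambda\|\beta\|_*\right\}. \tag{2}$$
His Frobenius norm error bounds are stated on the event
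$$\mathcal A_c=\{\lambda\ge c\lambda_0\},\qquad \lambda_0=\frac1{\sqrt n}\big\|X^\top\mathcal E(\mathcal E^\top\mathcal E)^{-1/2}\big\|,\qquad c>1 .$$
For normal errors the law of $\lambda_0$ is free of $\Sigma_*$, so the tuning is pivotal. In his Section 7, he left open the conditions under which (2) consistently estimates $r$.

In this article, we determine how far that theory extends to the rank. We first prove a finite sample bound on the rank of $\hat\beta_\lambda$, valid on $\mathcal A_c$ for sufficiently small $\lambda$ and any error matrix of rank $q$. The bound is the value of an extremal problem for matrices. We solve this problem exactly in its noiseless case, and to first order for large condition numbers in general.

We then show that these values are attained with normal errors and a fixed coefficient matrix. The worst-case rank grows like $r$ times the *product* of the logarithms of the two condition numbers. Raising $c$ changes the leading constant by a factor of at most two. In contrast, a sufficiently large $c$ always prevents penalized least squares from overestimating the rank (Remark 8).

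We use the following notation. The spectral norm is $\|\cdot\|$, the $j$th largest singular value is $\sigma_j(\cdot)$, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. We write $\kappa(A)$ for the ratio of the largest to the smallest nonzero singular value of $A$, and $\mathbb S^m_+$ for the real symmetric positive definite $m\times m$ matrices. Every statement about $\hat\beta_\lambda$ applies to all minimizers in (2).

## 2. The Multivariate Square-Root Lasso

### 2.1 Properties of the Solution

Let $P$ be the projection onto the column space of $X$, and let $\gamma$ be the smallest nonzero eigenvalue of $X^\top X/n$. Define
$$S=Y^\top(I-P)Y=\mathcal E^\top(I-P)\mathcal E,\qquad \delta=\lambda/\sqrt\gamma .$$

**Lemma 1.** *Let $R=Y-X\hat\beta_\lambda$ and $M=(R^\top R)^{1/2}$. There is a $G\in\partial\|\hat\beta_\lambda\|_*$, with columns in the row space of $X$, such that*
$$X^\top R=\sqrt n\,\lambda\,GM. \tag{3}$$
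*Moreover, $(1-\delta^2)M^2\preceq S\preceq M^2$.*

When $X$ has full column rank, (3) becomes
$$\hat\beta_\lambda=\beta_*+\zeta-\lambda\,(X^\top X/n)^{-1}\,G\,(M/\sqrt n),\qquad \zeta=(X^\top X)^{-1}X^\top\mathcal E. \tag{4}$$
The shrinkage direction $G$ is thus multiplied by a matrix on each side, and $M/\sqrt n$ estimates $\Sigma_*^{1/2}$. A product of two positive definite matrices can reverse a direction. In that event the penalty creates new singular values.

For example, let $X^\top X/n=A^{-1}$, $\Sigma_*=B^2$ and $\beta_*=\operatorname{diag}(1,0)$, where
$$A=\begin{pmatrix}5&2\\2&1\end{pmatrix},\qquad B=\begin{pmatrix}2&-1\\-1&1\end{pmatrix},\qquad AB=\begin{pmatrix}8&-3\\3&-1\end{pmatrix}.$$
The matrix $\beta_*-\lambda AB$ has determinant $\lambda+\lambda^2$ and polar factor $I+O(\lambda)$. It therefore solves (4) to first order when $\zeta$ is negligible, and it has rank two. Lemma 9 makes this reasoning rigorous in every dimension.

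### 2.2 Relationship to Existing Work

The closest earlier work is Bach (2008). For the squared loss in fixed dimensions, he gave necessary and sufficient conditions for rank consistency, apart from a boundary case. His conditions are explicit when the Hessian is a Kronecker product, as it is locally for (2). The qualitative mechanism in the example above is therefore implicit in his work. His conditions do not bound the rank when consistency fails.

Lee, Sun and Taylor (2015) proved rank consistency under an irrepresentability condition. McRae (2024) showed that nuclear norm penalized least squares has rank at most $1.1r$ when the restricted isometry constant and the noise-to-penalty ratio sum to at most $1/16$. Bunea, She and Wegkamp (2011) recovered the rank by an additional thresholding step. Massias et al. (2020) used thresholding to recover the support of the row-sparse multivariate square-root lasso. Our results concern the unthresholded solution, allow arbitrarily large condition numbers, and come with matching examples.

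Several classical ideas enter the proofs. Adding the angles through which matrices turn a vector goes back to Gustafson (1968) and Krein (1969). The condition $(\sqrt a-1)(\sqrt b-1)<2$ is the criterion of Strang (1962) and Nicholson (1979) for positivity of $AB+BA$. Our use of rational functions of matrices follows Beckermann and Townsend (2017). The function in Lemma 10 is Zolotarev's (see Akhiezer, 1990), and the geometrically spaced nodes in Lemma 12 are in the spirit of Newman (1964).

## 3. Statistical Properties

### 3.1 Overview

The rank of (2) is governed by the following extremal problem.

**Definition 2.** Let $a,b\ge1$ and $0\le\eta<1$. An *$(m,r)$-configuration with parameters $(a,b,\eta)$* consists of $A,B,D\in\mathbb S^m_+$ and $J\in\mathbb R^{m\times m}$ such that
$$\kappa(A)\le a,\qquad\kappa(B)\le b,\qquad\|J-I\|\le\eta,\qquad\operatorname{rank}(AJB+D)\le r .$$
Let $N(a,b,\eta)$ be the supremum of $m/r$ over all such configurations with $m,r\ge1$.

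The matrices $A$, $B$ and $J$ will represent the design, the error covariance and the realized noise. Clearly $N\ge1$, and $N$ is nondecreasing in each argument.

For $0<k<1$, put $k'=\sqrt{1-k^2}$ and define
$$K(k)=\int_0^{\pi/2}\frac{dt}{\sqrt{1-k^2\sin^2t}},\qquad \mu(k)=\frac\pi2\,\frac{K(k')}{K(k)} .$$
We also write
$$\theta(a)=\arcsin\frac{a-1}{a+1}\quad(a\ge1),\qquad \Lambda(a,b)=\frac2{\pi^2}\,\mu(a^{-1/2})\,\mu(b^{-1/2})\quad(a,b>1).$$
All proofs are in Appendix A.

### 3.2 Pivotal Tuning in Finite Samples

The first bound needs only one assumption on the errors.

- **A1.** The matrix $\mathcal E$ has rank $q$.

**Theorem 3.** *Suppose that **A1** holds, $c>1$, and $\delta^2<\min(1,c^2-1)$. On $\mathcal A_c$, the matrix $S$ is nonsingular,*
$$\operatorname{rank}(\hat\beta_\lambda)\le r\,N\!\left(\kappa(X^\top X),\ \sqrt{\frac{\kappa(S)}{1-\delta^2}},\ \frac1{\sqrt{c^2-\delta^2}}\right), \tag{5}$$
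*and*
$$\|X(\hat\beta_\lambda-\beta_*)S^{-1/2}\|\le\frac{2\delta}{\sqrt{1-\delta^2}}. \tag{6}$$

Full rank of the fitted residuals is a consequence of these conditions and need not be assumed. The next theorem evaluates (5).

**Theorem 4.** *The function $N$ has the following properties.*

*(i) $N(a,b,\eta)=1$ if $\theta(a)+\theta(b)+\arcsin\eta\le\pi/2$. Otherwise there is a $(2,1)$-configuration.*

*(ii) For $a,b>1$, we have $N(a,b,0)=\lceil\Lambda(a,b)\rceil$. This value is attained with $r=1$, $\kappa(A)<a$ and $\kappa(B)<b$. If $d>\Lambda(a,b)$ is an integer, then $N(a,b,\eta)\le d$ for all sufficiently small $\eta>0$.*

*(iii) For each $\eta\in[0,1)$ there is a constant $C_\eta$ such that $N(a,b,\eta)\le C_\eta\log(2a)\log(2b)$. As $\min(a,b)\to\infty$ with $\eta$ fixed,*
$$N(a,b,\eta)=\{1+o(1)\}\,\frac{\log a\,\log b}{2\pi(\pi-\arcsin\eta)},$$
*and configurations with $r=1$ attain this asymptotic value.*

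### 3.3 Asymptotics with Normal Errors

Fix $\kappa_X>1$ and $\kappa_\Sigma>1$. We consider sequences of models (1), indexed by $n$, that satisfy the following.

- **A2.** The rows of $\mathcal E$ are independent ${\rm N}_q(0,\Sigma_*)$ with $\Sigma_*\in\mathbb S^q_+$, and $p+q=o(n)$.
- **A3.** The eigenvalue $\gamma$ is bounded away from zero and infinity, $\limsup\kappa(X^\top X)<\kappa_X$, and $\limsup\kappa(\Sigma_*)<\kappa_\Sigma$.

Such a sequence is a *fixed model* if $X^\top X/n$, $\Sigma_*$ and $\beta_*$ do not depend on $n$. Define
$$m_*=\left\lceil\frac2{\pi^2}\,\mu(\kappa_X^{-1/2})\,\mu(\kappa_\Sigma^{-1/4})\right\rceil .$$

**Theorem 5.** *(i) Suppose that **A2** and **A3** hold, $\lambda_n\to0$, and $n\lambda_n^2/(p+q)\to\infty$. Then $\Pr\{\operatorname{rank}(\hat\beta_{\lambda_n})\le rm_*\}\to1$.*

*(ii) For every $r\ge1$, there are $\bar\lambda>0$ and a fixed model satisfying **A2** and **A3**, with $p=q=rm_*$ and $\operatorname{rank}(\beta_*)=r$, such that*
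$$\Pr\{\operatorname{rank}(\hat\beta_\lambda)=rm_*\text{ for all }\lambda\in[\lambda_n,\bar\lambda]\}\to1\quad\text{whenever }\sqrt n\lambda_n\to\infty, \tag{7}$$
$$\liminf_{n\to\infty}\ \Pr\{\operatorname{rank}(\hat\beta_\lambda)=rm_*\text{ for all }\lambda\in(0,\bar\lambda]\}>0. \tag{8}$$

The event in (8) concerns an entire segment of the solution path, so it also covers data-driven tuning. This gives a sharp worst-case answer to Molstad's question.

**Corollary 6.** *(i) Suppose that $(\kappa_X^{1/2}-1)(\kappa_\Sigma^{1/4}-1)\le2$. If the conditions of Theorem 5(i) hold and $\sigma_r(X\beta_*\Sigma_*^{-1/2})/(\sqrt n\lambda_n)\to\infty$, then $\Pr\{\operatorname{rank}(\hat\beta_{\lambda_n})=r\}\to1$.*

*(ii) Suppose that $(\kappa_X^{1/2}-1)(\kappa_\Sigma^{1/4}-1)>2$. In the model of Theorem 5(ii), no sequence of possibly random tuning parameters $\hat\lambda_n>0$ satisfies both $\hat\beta_{\hat\lambda_n}\to\beta_*$ in probability and $\Pr\{\operatorname{rank}(\hat\beta_{\hat\lambda_n})=r\}\to1$.*

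The threshold is reached at moderate condition numbers: $(\kappa_X,\kappa_\Sigma)=(9,16)$ lies on it.

We next consider the event $\mathcal A_c$ with $c$ fixed. Let $\mathcal R_c(r)$ be the supremum of the integers $m$ for which
$$\limsup_{n\to\infty}\ \Pr[\mathcal A_c\cap\{\operatorname{rank}(\hat\beta_{\lambda_n})\ge m\}]>0$$
for some $\lambda_n\to0$ and some sequence of rank $r$ models satisfying **A2** and **A3**. Thus $\mathcal R_c(r)$ is the best asymptotic rank bound that can be asserted on $\mathcal A_c$.

**Theorem 7.** *Fix $c>1$.*

*(i) $\mathcal R_c(r)=r$ if $\theta(\kappa_X)+\theta(\kappa_\Sigma^{1/2})\le\arccos(1/c)$. Otherwise $\mathcal R_c(r)\ge2r$.*

*(ii) As $\min(\kappa_X,\kappa_\Sigma)\to\infty$, uniformly in $r$,*
$$\mathcal R_c(r)=\{1+o(1)\}\,\frac{r\,\log\kappa_X\,\log\kappa_\Sigma}{4\pi\{\pi-\arcsin(1/c)\}}.$$

*The lower bounds are attained in fixed models, for every tuning sequence such that $\sqrt n\lambda_n$ has a finite positive limit.*

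**Remark 8.** Replace the loss in (2) by $(2n)^{-1}\operatorname{tr}\{(Y-X\beta)\Omega(Y-X\beta)^\top\}$, where $\Omega\in\mathbb S^q_+$. Then (3) holds with $M=\sqrt n\,\Omega^{-1}$. The proof of (5) bounds the rank by $rN(\kappa(X^\top X),\kappa(\Omega),1/c)$ whenever $\lambda\ge c\|X^\top\mathcal E\Omega\|/n$. For $\Omega=I$, Theorem 4(i) makes this bound equal to $r$ once $c$ is large enough. The failure in Corollary 6(ii) is therefore caused by the implicit weighting of the responses.

## 4. Discussion

Pivotal tuning guarantees the correct rank only over a limited range of condition numbers. The defect can be repaired after fitting. Under the conditions of Theorem 3, count the singular values of $X\hat\beta_\lambda S^{-1/2}$ that exceed the right side of (6). By Weyl's inequality, on $\mathcal A_c$ this count equals $r$ whenever $\sigma_r(X\beta_*S^{-1/2})$ exceeds twice that level. This is a pivotal form of the thresholding step of Bunea, She and Wegkamp (2011).

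Our lower bounds use specially oriented designs and covariances, and typical orientations may behave better. The examples for fixed $c$ have probability bounded away from zero, whereas those in (7) have probability tending to one. We have not determined $N(a,b,\eta)$ exactly for all three arguments, and our asymptotic results do not cover $p+q$ proportional to $n$.

## Appendix A. Proofs

### A.1 Notation and Preliminaries

We use the following standard facts.

**(F1)** If $T=UDV^\top$ is a compact singular value decomposition, then $G\in\partial\|T\|_*$ if and only if $\|G\|\le1$ and $GV=U$ (Watson, 1992).

**(F2)** If $g$ is a rational function of degree $d$ with no pole in the spectra of $T$ and $Q$, then $\operatorname{rank}\{g(T)-g(Q)\}\le d\operatorname{rank}(T-Q)$ (Beckermann and Townsend, 2017, equation (2.1)).

**(F3)** The function $\mu$ is a decreasing bijection from $(0,1)$ to $(0,\infty)$, with $\mu(k)\sim\log(1/k)$ as $k\to0$. It satisfies $\mu(k)\mu(k')=\pi^2/4$ and $\mu(k)\mu\{(1-k)/(1+k)\}=\pi^2/2$ (Akhiezer, 1990; Beckermann and Townsend, 2017, Section 3).

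**(F4)** Let $\operatorname{sn}$ and $\operatorname{dn}$ be Jacobi's functions of modulus $k$, and let $K=K(k)$ (Olver et al., 2010, Chapter 22). On the real line, $\operatorname{dn}$ has period $2K$ and range $[k',1]$, and
$$\operatorname{dn}(u+v)+\operatorname{dn}(u-v)=\frac{2\operatorname{dn}u\,\operatorname{dn}v}{1-k^2\operatorname{sn}^2u\,\operatorname{sn}^2v}, \tag{9}$$
$$\operatorname{dn}(Kz/\pi)=\frac{\pi}{2K}\sum_{l\in\mathbb Z}\operatorname{sech}\{2l\mu(k)\}\,e^{ilz}. \tag{10}$$
The function $\psi_k(z)=\operatorname{dn}^2(Kz/\pi)$ is even and elliptic of order two, with periods $2\pi$ and $4i\mu(k)$. It maps $\mathbb R+2i\mu(k)$ onto $[-\infty,0]$. Every even elliptic function with these periods is a rational function of $\psi_k$.

**(F5)** The singular values of an $s\times t$ standard normal matrix, $s\ge t$, lie within $\sqrt t+u$ of $\sqrt s$ with probability at least $1-2e^{-u^2/2}$ (Vershynin, 2012, Corollary 5.35).

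Since $\theta(a)=\pi/2-2\arctan(a^{-1/2})$, the inequality $\theta(a)+\theta(b)\le\pi/2$ is equivalent to $a^{-1/2}\ge(1-b^{-1/2})/(1+b^{-1/2})$. By (F3), for $a,b>1$,
$$\theta(a)+\theta(b)\le\frac\pi2\iff(\sqrt a-1)(\sqrt b-1)\le2\iff\Lambda(a,b)\le1. \tag{11}$$
The same equivalences hold with strict inequalities.

Finally, let $\omega_\phi(x)=\log|1-e^{-|x|+i\phi}|$. For $s,t>0$,
$$\log|se^{i\alpha}-te^{i\phi}|=\log\max(s,t)+\omega_{|\phi-\alpha|}\{\log(t/s)\}. \tag{12}$$
We have $|\omega_\phi(x)|\le2e^{-|x|}$ for $|x|\ge1$. Expanding the logarithm gives, for $0\le\phi\le2\pi$,
$$\int_{\mathbb R}\omega_\phi(x)\,dx=-2\sum_{j\ge1}\frac{\cos j\phi}{j^2}=\frac{\pi^2}6-\frac{(\pi-\phi)^2}2. \tag{13}$$

### A.2 Preliminary Lemmas

These lemmas are proved in Section A.5. The first converts a configuration into a regression problem.

**Lemma 9.** *Let $(A,B,D,J)$ be an $(m,r)$-configuration with $r\le m$. Let $\Pi$ be the orthogonal projection onto an $(m-r)$-dimensional subspace of $\ker(AJB+D)$, and put $\beta_*=I-\Pi$. There is an $\epsilon_0>0$ with the following property. Suppose that*
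$$\beta=\beta_*+\zeta-\lambda AG\tilde B,\qquad G\in\partial\|\beta\|_*,\qquad\lambda>0,$$
*and that, for some $t\ge0$,*
$$\lambda+t\le\epsilon_0,\qquad\|\tilde B-B\|\le\epsilon_0,\qquad\|\zeta-tI-\lambda A(I-J)B\|\le\epsilon_0(\lambda+t).$$
*Then $\beta$ has rank $m$.*

**Lemma 10.** *Let $a>1$, let $d\ge1$ be an integer, and define $a_d$ by $\mu(a_d^{-1/2})=\mu(a^{-1/2})/d$. There is a real rational function of degree $d$ that maps $[1/a,1]$ into $[1/a_d,1]$ and $[-\infty,0]$ into itself.*

**Lemma 11.** *Let $0<k<1$, let $d\ge1$ be an integer, and define $k_*$ by $\mu(k_*)=2d\mu(k)$. There are $s_0,\dots,s_d\in[0,1]$ and $v\in\mathbb R^{d+1}$ such that the matrix*
$$F_{jl}=\frac{v_jv_l}{1-k^2s_js_l},\qquad 0\le j,l\le d,$$
*is positive definite with $\kappa(F)\le1/k_*$.*

**Lemma 12.** *Fix $\vartheta\in(0,\pi/2)$. For $h\in(0,1)$ and an integer $L\ge1$, let $C$ be the $2L\times2L$ matrix*
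$$C_{xy}=\frac{|xy|^{1/2}}{x-y},\qquad x\in\{e^{jh\pm i\vartheta}\}_{j=1}^L,\qquad y\in\{-e^{jh\pm h/4}\}_{j=1}^L .$$
*Then $C$ is nonsingular, and $h\log\kappa(C)\le2\pi(\pi-\vartheta)+o(1)$ as $h\to0$, uniformly in $L$.*

### A.3 Proofs of Theorems 3 and 4

**Proof of Theorem 3.** Put $\eta=(c^2-\delta^2)^{-1/2}<1$. Every vector $w$ satisfies $\|Pw\|\le\|X^\top w\|/\sqrt{n\gamma}$. On $\mathcal A_c$ we therefore have, for all $y\in\mathbb R^q$,
$$\|X^\top\mathcal Ey\|\le(\sqrt n\lambda/c)\|\mathcal Ey\|,\qquad\|P\mathcal Ey\|\le(\delta/c)\|\mathcal Ey\| .$$
The second inequality gives $S\succeq(1-\delta^2/c^2)\mathcal E^\top\mathcal E\succ0$. By Lemma 1, $M$ is nonsingular, $\kappa(M)^2\le\kappa(S)/(1-\delta^2)$, and
$$\|X^\top\mathcal Ey\|\le\sqrt n\lambda\eta\|S^{1/2}y\|\le\sqrt n\lambda\eta\|My\|. \tag{14}$$

Let $\hat\beta_\lambda=UDV^\top$ be a compact singular value decomposition of rank $m$. For (5) we may assume $m\ge1$. Since $GV=U$, the columns of $U$ lie in the row space of $X$. Define
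$$A=\sqrt n\lambda(U^\top X^\top XU)^{-1},\qquad B=(V^\top M^{-1}V)^{-1},\qquad J=I-\frac{U^\top X^\top\mathcal EM^{-1}V}{\sqrt n\lambda}.$$
Then $\kappa(A)\le\kappa(X^\top X)$ and $\kappa(B)\le\kappa(M)$, while (14) gives $\|J-I\|\le\eta$. Multiplying (3) by $U^\top$ on the left and $M^{-1}V$ on the right yields
$$J+A^{-1}DB^{-1}=\frac{U^\top X^\top X\beta_*M^{-1}V}{\sqrt n\lambda}.$$
Hence $\operatorname{rank}(AJB+D)\le r$, which proves (5).

For (6), write $X(\hat\beta_\lambda-\beta_*)=P\mathcal E-PR$. By (14), $\|P\mathcal ES^{-1/2}\|\le\delta\eta\le\delta$. By Lemma 1, $\|PRS^{-1/2}\|\le\delta\|MS^{-1/2}\|\le\delta/\sqrt{1-\delta^2}$. ∎

**Proof of Theorem 4(i).** If $\|T-I\|\le\sin\phi$ with $0\le\phi<\pi/2$, then $Tx$ lies in the ball of radius $\|x\|\sin\phi$ about $x$. Thus $T$ turns any nonzero vector through an angle of at most $\phi$. This applies to $J$ with $\phi=\arcsin\eta$, and to suitable positive multiples of $A$ and $B$ with $\phi=\theta(a)$ and $\theta(b)$. If these angles sum to at most $\pi/2$, then $x^\top(AJB+D)x>0$ for all $x\ne0$. Hence $m\le r$.

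For the converse, work in $\mathbb R^2$. Given $x\ne0$ and $\phi$, choose a reflection $O$ such that $x+(\sin\phi)Ox$ is the counterclockwise point at which a ray from the origin is tangent to the ball above. The positive definite matrix $I+(\sin\phi)O$ turns $x$ through exactly $\phi$. It has condition number $(1+\sin\phi)/(1-\sin\phi)$ and lies at distance $\sin\phi$ from $I$.

Choose $B$, $J$ and $A$ successively in this way. The total angle lies in $(\pi/2,3\pi/2)$, so $w=-AJBx$ satisfies $w^\top x>0$. For a nonzero $z\perp x$, the matrix $D=ww^\top/(w^\top x)+zz^\top$ is positive definite and $(AJB+D)x=0$. ∎

For the upper bounds in (ii) and (iii), rescale $A$ and $D$ so that the spectrum of $A$ lies in $[1/a,1]$. Put
$$T=AJ,\qquad Q=-DB^{-1}=B^{1/2}Q_0B^{-1/2},\qquad Q_0=-B^{-1/2}DB^{-1/2}\prec0 . \tag{15}$$
Then $\operatorname{rank}(T-Q)\le r$.

**Proof of Theorem 4(ii).** *Upper bound.* Let $d\ge\Lambda(a,b)$ be an integer, and let $g$ be the function in Lemma 10. Put $g_s(z)=g\{(1-s)z+s\}$. Since $g$ has finitely many zeros and poles, we can choose $s\in(0,1)$ such that $g_s$ is finite and negative on the spectrum of $Q_0$. Then
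$$g_s(Q)=-D_1B^{-1},\qquad D_1=-B^{1/2}g_s(Q_0)B^{1/2}\in\mathbb S^m_+ .$$

The symmetric matrix $(1-s)A+sI$ has spectrum in $[1/a,1]$, so $A_1=g_s(A)$ has spectrum in $[1/a_d,1]$. Also $\|T-A\|\le\eta$. Apply Cauchy's formula for $g$ on a fixed contour around $[1/a,1]$, together with the resolvent identity. This gives constants $\eta_0,C_0>0$, depending only on $a$ and $d$, such that $\|g_s(T)-A_1\|\le C_0\eta$ for $\eta\le\eta_0$. Consequently $g_s(T)=A_1J_1$ with $\|J_1-I\|\le C_0a_d\eta$.

By (F2), $(A_1,B,D_1,J_1)$ is an $(m,dr)$-configuration with parameters $(a_d,b,C_0a_d\eta)$. Moreover, $\Lambda(a_d,b)=\Lambda(a,b)/d\le1$. If $\eta=0$, then (11) and part (i) give $m\le dr$. If $d>\Lambda(a,b)$, the inequalities in (11) are strict for $(a_d,b)$, and the conclusion persists for small $\eta$.

*Lower bound.* Let $d=\lceil\Lambda(a,b)\rceil-1$. The case $d=0$ is trivial. Otherwise apply Lemma 11 with $k'=a^{-1/2}$. Since $d<\Lambda(a,b)$,
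$$\mu(k_*)=\frac{d\pi^2}{2\mu(a^{-1/2})}<\mu(b^{-1/2}),$$
so $\kappa(F)<\sqrt b$. By continuity, we may move every $s_j$ into $(0,1)$ while keeping $F$ positive definite with $\kappa(F)<\sqrt b$.

Let $Z=\operatorname{diag}(s_j)$ and $A=I-k^2Z$, so that $\kappa(A)<a$. The form of $F$ gives
$$AFZ+F(I-Z)=F-k^2ZFZ=vv^\top .$$
Multiplying on the right by $Z^{-1}F$ shows that $AF^2+F(Z^{-1}-I)F$ has rank one. Taking $J=I$, $B=F^2$ and $D=F(Z^{-1}-I)F$ gives a $(d+1,1)$-configuration. ∎

**Proof of Theorem 4(iii).** Let $\vartheta=\arcsin\eta$.

*Upper bound.* We first locate the eigenvalues of the matrices in (15). Suppose that $z\neq0$ and $\phi=|\arg z|>\vartheta$. The normal matrix $I-zA^{-1}$ has smallest singular value at least $\sin\min(\phi,\pi/2)>\eta$. Thus $J-zA^{-1}$ is invertible, and
$$z(T-zI)^{-1}=(J-zA^{-1})^{-1}J-I \tag{16}$$
has norm bounded in terms of $\phi$ and $\eta$ alone. The eigenvalues $x_j$ of $T$ therefore have $|\arg x_j|\le\vartheta$. Their arguments sum to zero because $T$ is real. Their moduli lie in $[(1-\eta)/a,2]$, because $\|T\|\le2$ and $\|T^{-1}\|\le a/(1-\eta)$.

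The eigenvalues $y_j$ of $Q$ are negative. Put $\nu=1+\lfloor\log_2\sqrt b\rfloor$. By (F2),
$$\sigma_{\nu r+1}(Q_0^\nu)\le\sqrt b\,\sigma_{\nu r+1}(Q^\nu)\le\sqrt b\,\|T\|^\nu\le4^\nu ,$$
where singular values beyond the dimension are zero. Hence at most $\nu r$ of the $|y_j|$ exceed $4$. Applying the same argument to the inverses, all but $2\nu r$ of the $|y_j|$ lie in $\mathcal I=[(1-\eta)/(2a),4]$.

Fix $\vartheta<\phi_1<\phi_2<\pi$, and define
$$f_t(z)=\frac{z-te^{i\phi_2}}{z-te^{i\phi_1}},\qquad t>0.$$
By (15) and (16), $\|f_t(Q)^{-1}f_t(T)\|\le C_1\sqrt b$, where $C_1\ge1$ depends only on $\eta,\phi_1,\phi_2$. By (F2), this matrix differs from $I$ by a matrix of rank at most $r$. At most $r$ of its eigenvalues differ from one, so taking determinants gives
$$\sum_{j=1}^m\log|f_t(x_j)|+\sum_{j=1}^m\log|1/f_t(y_j)|\le r\log(C_1\sqrt b). \tag{17}$$

Let $\bar\phi=(\phi_1+\phi_2)/2$. By (12) and (13),
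$$\int_0^\infty\log|f_t(x_j)|\frac{dt}t=(\phi_2-\phi_1)(\pi-\bar\phi+\arg x_j),\qquad \int_0^\infty\log|1/f_t(y_j)|\frac{dt}t=(\phi_2-\phi_1)\bar\phi .$$
These $2m$ integrals sum to $m\pi(\phi_2-\phi_1)$.

Now fix $w\ge1$ and integrate (17) only over $[e^{-w}(1-\eta)/(2a),4e^w]$. Each eigenvalue with modulus in $\mathcal I$ loses at most $8e^{-w}$ through the truncation. Each remaining $y_j$ loses at most $\pi^2/2$, since its integrand is nonnegative. Therefore
$$\frac mr\{\pi(\phi_2-\phi_1)-16e^{-w}\}\le\log(C_1\sqrt b)\,\log\frac{8e^{2w}a}{1-\eta}+\pi^2\nu .$$
A fixed choice making the braces positive proves the bound with $C_\eta$. For the asymptotic bound, divide by $\log a\log b$ and let $\min(a,b)\to\infty$. Then let $w\to\infty$, $\phi_1\downarrow\vartheta$ and $\phi_2\uparrow\pi$.

*Lower bound.* For $\eta=0$, use (ii) and (F3). For $\eta>0$, let $C$ be the matrix in Lemma 12. By its definition, $\operatorname{diag}(x)C+C\operatorname{diag}(|y|)$ has rank one.

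The rows of $C$ occur in conjugate pairs. Apply to each pair the unitary map taking $(z,\bar z)$ to $\sqrt2(\operatorname{Re}z,\operatorname{Im}z)$. This turns $C$ into a real matrix $C_{\mathbb R}$ with the same singular values. It conjugates $\operatorname{diag}(x)$ to $\bigoplus_j e^{jh}O_\vartheta$, where $O_\vartheta$ is the plane rotation through $\vartheta$. Set
$$A=\bigoplus_{j=1}^L\frac{e^{jh}}{\cos\vartheta}I_2,\qquad J=\bigoplus_{j=1}^L(\cos\vartheta)O_\vartheta,\qquad B=C_{\mathbb R}C_{\mathbb R}^\top,\qquad D=C_{\mathbb R}\operatorname{diag}(|y|)C_{\mathbb R}^\top .$$
Then $AJB+D$ has rank one, $\|J-I\|=\sin\vartheta=\eta$, $\kappa(A)=e^{(L-1)h}$, and $\kappa(B)=\kappa(C)^2$.

Given $\epsilon>0$, take $h=4\pi(\pi-\vartheta)(1+\epsilon)/\log b$ and $L=\lceil(\log a)/h\rceil$. Then $\kappa(A)<a$, and Lemma 12 gives $\kappa(B)<b$ for large $b$. The dimension satisfies
$$2L\ge\frac{\log a\log b}{2\pi(\pi-\vartheta)(1+\epsilon)}. \qquad ∎$$

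### A.4 Proofs of Theorem 5, Corollary 6 and Theorem 7

**Upper bounds in Theorems 5 and 7.** By **A2** and (F5), **A1** holds almost surely for large $n$, and
$$\|\Sigma_*^{-1/2}S\Sigma_*^{-1/2}/n-I\|\to0\quad\text{in probability}. \tag{18}$$
Using **A3** as well,
$$\lambda_0\le\frac{\|X\|}{\sqrt n}\,\frac{\|P\mathcal E\Sigma_*^{-1/2}\|}{\sigma_q(\mathcal E\Sigma_*^{-1/2})}=O_P\!\left(\sqrt{\frac{p+q}n}\right). \tag{19}$$
Choose $a\in(1,\kappa_X)$ and $b\in(1,\kappa_\Sigma^{1/2})$ with $\limsup\kappa(X^\top X)<a$ and $\limsup\kappa(\Sigma_*)<b^2$. Since $\delta\to0$, Theorem 3 shows that, for every fixed $\eta\in(1/c,1)$,
$$\Pr[\mathcal A_c\cap\{\operatorname{rank}(\hat\beta_{\lambda_n})>rN(a,b,\eta)\}]\to0. \tag{20}$$

For Theorem 5(i), note that $\Lambda(a,b)<m_*$. Theorem 4(ii) supplies $\eta\in(0,1)$ with $N(a,b,\eta)\le m_*$. Take $c=2/\eta$ in (20), and observe that $\Pr(\mathcal A_c)\to1$ by (19).

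Under the condition in Theorem 7(i), $\theta(a)+\theta(b)+\arcsin(1/c)<\pi/2$. Hence $N(a,b,\eta)=1$ for some $\eta>1/c$. For Theorem 7(ii), (20) gives $\mathcal R_c(r)\le rN(\kappa_X,\kappa_\Sigma^{1/2},\eta)$. Apply Theorem 4(iii), then let $\eta\downarrow1/c$. ∎

**Lower bounds in Theorems 5 and 7.** Start from an $(m,1)$-configuration with $\kappa(A)<\kappa_X$ and $\kappa(B)<\kappa_\Sigma^{1/2}$. The direct sum of $r$ copies is an $(rm,r)$-configuration, which we again denote by $(A,B,D,J)$. Consider the fixed model with
$$p=q=rm,\qquad X^\top X=nA^{-1},\qquad\Sigma_*=B^2,$$
and with $\beta_*$ as in Lemma 9. It satisfies **A2** and **A3**.

Equation (4) has the form required by Lemma 9, with $\tilde B=M/\sqrt n$. By Lemma 1, (18) and continuity of the matrix square root, there is a $\bar\lambda\in(0,\epsilon_0/2)$ such that
$$\Pr\{\|M/\sqrt n-B\|\le\epsilon_0\text{ for all }\lambda\in(0,\bar\lambda]\}\to1 .$$
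Also, $\sqrt n\zeta$ has a nondegenerate normal law that does not depend on $n$.

For Theorem 5(ii), use the configuration in Theorem 4(ii), for which $J=I$ and $m=m_*$. If $\sqrt n\lambda_n\to\infty$, then $\Pr(\|\zeta\|\le\epsilon_0\lambda_n)\to1$, and Lemma 9 with $t=0$ proves (7). The event $\|\sqrt n\zeta-I\|\le\epsilon_0$ has fixed positive probability. On it, Lemma 9 with $t=n^{-1/2}$ proves (8).

For Theorem 7, suppose that $\|J-I\|<1/c$ and that $\sqrt n\lambda_n$ has a finite positive limit. For each $\epsilon\in(0,\epsilon_0)$, the event
$$\|\zeta/\lambda_n-A(I-J)B\|\le\epsilon$$
has probability bounded away from zero for large $n$. On this event, outside a set of vanishing probability, Lemma 9 gives rank $rm$ and
$$\frac{\lambda_0}{\lambda_n}=\big\|A^{-1}(\zeta/\lambda_n)(\mathcal E^\top\mathcal E/n)^{-1/2}\big\|\le\|I-J\|+2\epsilon\|A^{-1}\|\|B^{-1}\| .$$
The right side is less than $1/c$ for small $\epsilon$, so $\mathcal R_c(r)\ge rm$.

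The trivial configuration gives $\mathcal R_c(r)\ge r$. The other lower bounds follow from Theorem 4(i) and (iii), with parameters slightly smaller than $(\kappa_X,\kappa_\Sigma^{1/2},1/c)$. ∎

**Proof of Corollary 6.** By (11), $m_*=1$ in case (i) and $m_*\ge2$ in case (ii).

In case (i), Theorem 5(i) excludes overestimation. By (18) and the signal condition, $\sigma_r(X\beta_*S^{-1/2})/\delta\to\infty$ in probability. Then (6), (19) and Weyl's inequality exclude underestimation.

In case (ii), suppose that $\hat\beta_{\hat\lambda_n}\to\beta_*$ in probability. By (4), $\hat\lambda_nAGM/\sqrt n\to0$ in probability. We have $\|G\|=1$ whenever the estimate is nonzero, and $M^2/n\succeq S/n\to\Sigma_*$. Thus $\hat\lambda_n\to0$ in probability. By (8), the rank equals $rm_*>r$ with probability bounded away from zero. ∎

### A.5 Proofs of Lemmas

**Proof of Lemma 1.** Optimality gives $Z\in\partial\|R\|_*$ and $G\in\partial\|\hat\beta_\lambda\|_*$ with $X^\top Z=\sqrt n\lambda G$. By (F1), $R=ZM$, which proves (3). It follows that $\|PRy\|\le\delta\|My\|$ for all $y$. The identity $\|My\|^2=\|PRy\|^2+y^\top Sy$ gives the remaining claim. ∎

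**Proof of Lemma 9.** Suppose that the claim fails along a sequence $\epsilon_0\to0$, and put $\tau=\lambda+t$. Pass to a subsequence on which $\lambda/\tau\to\rho\in[0,1]$ and $I-G\to W$. Then
$$\frac{\beta-\beta_*}\tau\to\Delta=(1-\rho)I-\rho AJB+\rho AWB .$$
The graph of the subdifferential is closed, so $I-W\in\partial\|\beta_*\|_*$. By (F1), $W=W\Pi$ and $\|I-W\|\le1$. The latter inequality means $W+W^\top\succeq W^\top W$.

Since $I\in\partial\|\beta_*\|_*$, monotonicity of the subdifferential gives $\langle G-I,\beta-\beta_*\rangle\ge0$. Hence $\langle W,\Delta\rangle\le0$. Put $D_\rho=(1-\rho)I+\rho D\succ0$. Because $AJB\Pi=-D\Pi$,
$$0\ge\langle W,\Delta\rangle=\langle W,D_\rho\rangle+\rho\|A^{1/2}WB^{1/2}\|_F^2\ge\tfrac12\operatorname{tr}(WD_\rho W^\top).$$
Thus $W=0$ and $\Pi\Delta\Pi=\Pi D_\rho\Pi$.

Decompose $\beta$ into blocks along the ranges of $I-\Pi$ and $\Pi$. Its first diagonal block is $I+O(\tau)$, and its off-diagonal blocks are $O(\tau)$. Its Schur complement, divided by $\tau$, therefore converges to the compression of $D_\rho$ to the range of $\Pi$. This limit is positive definite, so $\beta$ is eventually nonsingular, a contradiction. ∎

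**Proof of Lemma 10.** Let $k=\sqrt{1-1/a}$ and $k_d=\sqrt{1-1/a_d}$. By (F3), $\mu(k_d)=d\mu(k)$. The even function $z\mapsto\psi_{k_d}(dz)$ has periods $2\pi/d$ and $4i\mu(k)$, so it has order $2d$ for the period lattice of $\psi_k$. By (F4),
$$\psi_{k_d}(dz)=g\{\psi_k(z)\}$$
for a rational function $g$ of degree $d$. Taking $z$ real shows that $g$ is real and maps $[1/a,1]$ into $[1/a_d,1]$. Taking $z\in\mathbb R+2i\mu(k)$ shows that it maps $[-\infty,0]$ into itself. ∎

**Proof of Lemma 11.** Put $u_j=jK(k)/d$. Consider the symmetric circulant matrix $H_{jl}=\operatorname{dn}(u_j-u_l)$, indexed modulo $2d$. By (10), its eigenvalues are a common positive multiple of
$$\sum_{l\in\mathbb Z}\operatorname{sech}\{2\mu(k)(j+2dl)\}=\frac{\pi}{4d\mu(k)}\sum_{l\in\mathbb Z}\operatorname{sech}\left\{\frac{\pi^2l}{4d\mu(k)}\right\}e^{i\pi lj/d},\qquad 0\le j<2d .$$
The equality is Poisson summation. Since $\pi^2/\{4d\mu(k)\}=2\mu(k_*')$, formula (10) identifies the right side as a common positive multiple of values of $\operatorname{dn}$ with modulus $k_*'$. These values lie in $[k_*,1]$. Hence $H$ is positive definite and $\kappa(H)\le1/k_*$.

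Let $F$ be the compression of $H$ to the orthonormal vectors $w_j(e_j+e_{-j})$, $0\le j\le d$, where $w_0=w_d=1/2$ and $w_j=1/\sqrt2$ otherwise. Then $F$ is positive definite and $\kappa(F)\le\kappa(H)$. By (9),
$$F_{jl}=2w_jw_l\{\operatorname{dn}(u_j-u_l)+\operatorname{dn}(u_j+u_l)\}=\frac{v_jv_l}{1-k^2s_js_l},$$
where $v_j=2w_j\operatorname{dn}u_j$ and $s_j=\operatorname{sn}^2u_j$. ∎

**Proof of Lemma 12.** Since $\operatorname{Re}x>0>y$, we have $|x-y|\ge\max(|x|,|y|)$. Thus $|C_{xy}|\le\min(|x/y|,|y/x|)^{1/2}$. All absolute row and column sums are $O(1/h)$, so $\|C\|=O(1/h)$ uniformly in $L$.

To bound the inverse, use the partial fraction expansion
$$f(z)=\frac{\prod_x(z-x)}{\prod_y(z-y)}=1+\sum_y\frac{\alpha_y}{z-y}.$$
Subtracting the equations $f(x)=f(\tilde x)=0$ gives $\sum_y\alpha_y/\{(x-y)(\tilde x-y)\}=0$ for $x\ne\tilde x$. For $x=\tilde x$, this sum is $-f'(x)$. Therefore
$$C\operatorname{diag}(\alpha_y/|y|)\,C^\top=-\operatorname{diag}\{|x|f'(x)\}.$$
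The zeros of $f$ are simple, so $C$ is nonsingular and
$$\kappa(C)\le\|C\|^2\,\max_y|\alpha_y/y|\,\max_x|xf'(x)|^{-1}. \tag{21}$$

Grouping the factors in pairs gives
$$f(e^z)=\prod_{j=1}^L\chi_h(z-jh),\qquad\chi_h(z)=\frac{\cosh z-\cos\vartheta}{\cosh z+\cosh(h/4)} .$$
The quantities $\alpha_y/y$ and $xf'(x)$ are residues and derivatives of this product in the variable $z$. For integers $l\ne0$, define
$$U_l=|\chi_h(lh+h/4+i\pi)|,\qquad V_l=|\chi_h(lh+i\vartheta)|^{-1}.$$
Both are at least one. For $U_l$ this is immediate, and for $V_l$ it follows from $\operatorname{Re}\cosh(lh+i\vartheta)>0$. We may therefore extend the finite products to all $l\ne0$. Using symmetry for the opposite signs,
$$|\alpha_y/y|\le\frac{\cosh(h/4)+\cos\vartheta}{\sinh(h/4)}\prod_{l\ne0}U_l,\qquad |xf'(x)|^{-1}\le\frac{\cosh(h/4)+\cos\vartheta}{\sin\vartheta}\prod_{l\ne0}V_l . \tag{22}$$

The identity $\cosh u-\cosh v=2\sinh\{(u+v)/2\}\sinh\{(u-v)/2\}$ shows that $U_l$ and $V_l$ are at most $1+2/\sinh^2(lh/4)$. The function $\log\{1+2/\sinh^2(t/4)\}$ is integrable and decreases in $|t|$. Dominated convergence, (12) and (13) now give, as $h\to0$,
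$$h\sum_{l\ne0}\log U_l\to\int_{\mathbb R}(\omega_{\pi-\vartheta}+\omega_{\pi+\vartheta}-2\omega_0)=\pi^2-\vartheta^2,$$
$$h\sum_{l\ne0}\log V_l\to\int_{\mathbb R}(2\omega_{\pi-\vartheta}-\omega_0-\omega_{2\vartheta})=(\pi-\vartheta)^2 .$$
The limits sum to $2\pi(\pi-\vartheta)$. The other factors in (21) and (22) contribute $O\{\log(1/h)\}$ to $\log\kappa(C)$, and none of these bounds depends on $L$. ∎
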